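\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}

\title{A computational lower bound for the length of conditional confidence intervals after the randomized Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After selection on a randomized Gaussian response, an interval with conditional coverage need never be longer than the sample-splitting interval \citep{kl2024}. We show that polynomial-time procedures can be unable to beat this bound even where it is far from sharp. We consider the Lasso with worst-case designs and coverage conditional on the selected model, and we make a hardness assumption that holds if quadratic residuosity is intractable. For every valid polynomial-time procedure and every fixed amount of randomization, there are then designs and means for which the exact carved interval converges to the naive interval, while the procedure's interval nearly attains or exceeds the bound with probability bounded away from zero. At the 95\% level, its expected length is at least $0.84$ times the bound. For vanishing randomization, a diverging gap follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone.
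\end{abstract}

\section{Introduction}
\label{sec_intro}

A confidence interval for a parameter of a data-driven model can be required to have its nominal coverage conditional on that model. \cite{lee2016} constructed such intervals for the Lasso, and \cite{kl2021} found that their expected length is typically infinite. The remedy is to withhold some information from the selection step, by data carving \citep{fithian2017} or by randomizing the response \citep{tian2018}. \cite{kl2024} proved that the resulting intervals are always shorter than those of a matching sample-splitting method. \cite{rasines2023} extended this bound to intervals that average over all of the randomization.

The bound of \cite{kl2024} is sharp in the limit where the observation moves far away from a bounded truncation set. On typical data it can be loose, and this is the reason to prefer carving to the much simpler sample splitting. We ask whether this gain, when it is present, can be realized by a feasible computation.

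In general it cannot. We study the randomized Lasso with known error variance, conditioning on the selected model but not on the signs. Under a hardness assumption from cryptography, every valid polynomial-time procedure fails on some sequence of designs and means in the following sense. Selection is asymptotically free: the exact carved interval converges to the naive interval, which ignores selection. Nevertheless, the procedure obeys no smaller length bound than that of \cite{kl2024}, not even with probability tending to one. This holds for every fixed amount of randomization, with the exact constant. If the standard deviation $\tau$ of the randomization may tend to zero, it suffices to assume that NP-complete problems have no randomized polynomial-time algorithm. The gap is then between length $\tau^{-\gamma}$, for any $\gamma>0$, and length of order $\tau^{-1}$. The designs are worst-case, but the response is drawn from the Gaussian model.

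Much work has gone into computing conditional intervals. It includes path-following \citep{duy2021}, exact pivots under further conditioning \citep{panigrahi2024}, the bootstrap \citep{liu2022} and Markov chains \citep{he2026}. The obstruction usually mentioned is that a Lasso model corresponds to exponentially many sign patterns, and solution paths can indeed have exponentially many pieces \citep{mairal2012}; see \cite{sharma2026} for the related problem of tuning the Lasso. Such counts limit particular algorithms. They leave open whether some other valid interval is both short and easy to compute. The lower bounds on length of \cite{hoff2025} and \cite{ota2026} cover broad classes of intervals, but they are statistical, and so concern situations where no short interval in the class exists. Closest in spirit to our results are those of \cite{hardt2014} and \cite{steinke2015}, who use cryptography to show that answering many adaptively chosen statistical queries is hard. Here there is one selection step and one scalar target. We know of no earlier separation between the statistically attainable and the efficiently attainable length of an interval with coverage conditional on a selected model.

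The proofs borrow several ideas. The selected model acts as an instance-dependent commitment \citep{itoh1997}, of which the encryption scheme of \cite{goldwasser1984} is a prototype. We make this commitment local with the randomized encodings of \cite{aik2006}, and we approximate local functions by two-layer networks through Fourier expansions, as in \cite{barron1993}. The main new steps are to show that the support of the Lasso can compute such a network while concealing its hidden layer, and to turn this into a sharp statement about length.

Section~\ref{sec_overview} fixes the setting and explains the idea. The two theorems are stated in Section~\ref{sec_main}, and Section~\ref{sec_appl} draws consequences for randomized selection and data carving. Section~\ref{sec_example} gives an explicit source of hard designs, and Section~\ref{sec_disc} discusses limitations. The proofs are in the appendix.

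\section{Overview and Motivation}
\label{sec_overview}

Let $Y\sim N(\theta,I_n)$ with $\theta\in\RR^n$ unknown; the known error variance is normalized to one. Let $\omega\sim N(0,\tau^2I_n)$ be independent of $Y$, and set
\[
V=Y+\omega,\qquad U=Y-\omega/\tau^2,\qquad \varsigma=\sqrt{1+1/\tau^2}.
\]
Then $U\sim N(\theta,\varsigma^2I_n)$ is independent of $V$. Let $X\in\RR^{n\times d}$ and $\lambda>0$ be such that
\[
\tfrac12\|v-X\beta\|_2^2+\lambda\|\beta\|_1
\]
has a unique minimizer for every $v\in\RR^n$, and write $\hat m(v)$ for its support. The selected model is $\hat m=\hat m(V)$. By uniqueness, the selected columns are linearly independent. If $\hat m=m$ and $1\in m$, the target is the coefficient of the first regressor in the selected model,
\[
\eta_m'\theta\qquad\text{with}\qquad \eta_m=X_m(X_m'X_m)^{-1}e_1 .
\]

Fix $\alpha\in(0,1)$, write $\phi$ and $\Phi$ for the standard normal density and c.d.f., and put
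\[
z=\Phi^{-1}(1-\alpha/2),\qquad \ell=2z\sqrt{1+1/\tau^2}.
\]
We compare three intervals. The \emph{naive interval} $\eta_m'Y\pm z\|\eta_m\|$ is in general invalid. The \emph{split interval} $\eta_m'U\pm z\varsigma\|\eta_m\|$ has conditional coverage $1-\alpha$ and length $\ell\|\eta_m\|$. For the third, let $F_t$ be the c.d.f.\ of $\eta_m'Y$ given $\hat m=m$ and given the component of $Y$ orthogonal to $\eta_m$, when $\eta_m'\theta=t$. It is decreasing in $t$, because the family has monotone likelihood ratio. The \emph{carved interval}
\[
C^*=\{t:\ \alpha/2\le F_t(\eta_m'Y)\le 1-\alpha/2\}
\]
also has conditional coverage exactly $1-\alpha$, for every $\theta\in\RR^n$. \cite{kl2024} proved the length bound $\ell\|\eta_m\|$ for the variant that conditions on the orthogonal component of $V$, and \cite{rasines2023} proved it for $C^*$.

How much $C^*$ gains depends on what the selected model reveals. Suppose that $\eta_m=e_1$. If $\hat m$ determines $V_1$ to high accuracy, then only $U_1$ is left for inference, and nothing can be gained over splitting. If $\hat m$ is nearly independent of $Y$, then $C^*$ is nearly the naive interval.

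Now imagine a selection rule that reports an encryption of the leading digits of $V_1$, using other coordinates of $V$ as coins. Suppose that there are two kinds of keys. With the first kind the ciphertext determines the message, and with the second kind it is independent of the message. With a key of the first kind, validity forces long intervals. A fast procedure that gave shorter intervals for keys of the second kind could thus be used to tell the two kinds apart, simply by running it on simulated data. If that task is hard, no such procedure exists. It does not help that the statistician sees both the message and the coins.

It remains to make the Lasso behave like such a rule. Our designs have one group of regressors that are all selected with high probability. The signs of their coefficients form the hidden layer of a threshold network, and they are not recorded in $\hat m$. The other regressors come in competing pairs, and the winner of each pair is an output of the network.

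\section{Main results}
\label{sec_main}

An \emph{instance} is a triple $(X,\lambda,\tau^2)$ with rational entries for which the Lasso solution is always unique. A \emph{polynomial-time procedure} is a randomized algorithm that receives an instance, the model $\hat m$, and the vectors $Y$ and $\omega$, rounded to a number of binary places that is polynomial in the bit length of the instance. In time polynomial in the length of this input, it returns an interval $C$ with rational or infinite endpoints. We write $|C|$ for the length, and set $C=\emptyset$ if $1\notin\hat m$. The procedure is \emph{valid} if
\[
\PP_\theta(\eta_m'\theta\in C\mid\hat m=m)\ \ge\ 1-\alpha
\]
for every instance, every $\theta$, and every model $m\ni1$ of positive probability. It need not be equal-tailed or based on a pivot.

To state the hardness assumption, code bits as $\pm1$. Consider a list of Boolean formulas, of total length $k\ge3$, that defines a string-valued map $F(b,x)$ of a bit $b$ and a string $x$. Let $D_b$ be the law of $F(b,x)$ for uniformly distributed $x$. Call $F$ \emph{close} if the total variation distance between $D_1$ and $D_{-1}$ is at most $1/k$, and \emph{far} if it is at least $1-1/k$.

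\begin{assumption}\label{as_sd}
No randomized polynomial-time algorithm classifies every close $F$ and every far $F$ correctly with probability at least $2/3$.
\end{assumption}

This is the statistical difference problem of \cite{sahai2003}, restricted from circuits to formulas; see \cite{dvir2011} for such restrictions. Only worst-case hardness is assumed. Section~\ref{sec_example} shows that the assumption holds if quadratic residuosity is intractable.

Put $z_1=\Phi^{-1}(1-\alpha)$ and
\[
\kappa=\frac{(1-\alpha)z_1+\phi(z_1)}{z},
\]
so that $\kappa\approx0.85$ for $\alpha=0.05$. In both theorems, $c>0$ is a constant that depends only on $\alpha$ and $\varepsilon$.

\begin{theorem}\label{th_fixed}
Suppose that Assumption~\ref{as_sd} holds. Fix $\varepsilon\in(0,1)$ and a rational $\tau^2>0$. For every valid polynomial-time procedure, there is a sequence of instances with this $\tau^2$ and with $n\to\infty$, and there are means $\theta$ with $\theta_1=0$, such that the following holds under $\PP_\theta$.
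\begin{enumerate}
\item[(i)] With probability tending to one, $1\in\hat m$ and $\eta_{\hat m}=e_1$.
\item[(ii)] The endpoints of $C^*$ differ from those of the naive interval $Y_1\pm z$ by terms that converge to zero in probability.
\item[(iii)] For every member of the sequence, the interval $C$ of the procedure satisfies
\begin{equation}\label{eq_long}
\PP_\theta\big(|C|>(1-\varepsilon)\ell\big)\ge c
\qquad\text{and}\qquad
\EE_\theta\min\{|C|,\ell/c\}\ge(\kappa-\varepsilon)\ell .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th_np}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\varepsilon,\gamma\in(0,1)$. For every valid polynomial-time procedure, there is a sequence of instances with $\tau\to0$ and $n\to\infty$, and there are means $\theta$ with $\theta_1=0$, such that (i) and (iii) of Theorem~\ref{th_fixed} hold and
\[
\PP_\theta\big(|C^*|\le\tau^{-\gamma}\big)\ \to\ 1 .
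\]
\end{theorem}

In Theorem~\ref{th_fixed}, the ratio of $\ell$ to $|C^*|$ tends to $\sqrt{1+1/\tau^2}$. This is the whole price of conditioning that the bound of \cite{kl2024} allows, and on these instances it is paid for computational reasons alone. In Theorem~\ref{th_np}, the ratio diverges at least as fast as $\tau^{\gamma-1}$.

The leading constants $1$ and $\kappa$ in \eqref{eq_long} are best possible. For the first, round the split interval outwards. For the second, do the same with the interval of \cite{pratt1961}, that is, the convex hull of $0$ and $\eta_m'U\pm z_1\varsigma\|\eta_m\|$ when $\alpha\le1/2$. It is valid, and its expected length is $\kappa\ell\|\eta_m\|$ when the target is zero. (For larger $\alpha$, use the endpoints $\min\{0,\eta_m'U-z_1\varsigma\|\eta_m\|\}$ and $\max\{0,\eta_m'U+z_1\varsigma\|\eta_m\|\}$.) The truncation in \eqref{eq_long} shows that the bound on the mean is not an effect of extremely long intervals of vanishing probability.

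\begin{remark}[Weaker notions of validity]\normalfont\label{rem_weak}
The proofs use the coverage requirement only on the line $\theta+te_1$, $t\in\RR$. Both theorems therefore remain true if the procedure is told $\theta_2,\dots,\theta_n$. They also remain true if the conditional coverage is only required to be at least $1-\alpha-o(1)$, uniformly as $n\to\infty$, because Proposition~\ref{prop_pin} allows a fixed deficit in coverage.
\end{remark}

\section{Application to selective inference}
\label{sec_appl}

\subsection{Selection with a randomized response}

There are two common ways to make inference after the randomized Lasso tractable. The first is to condition on more than the model, for example on the signs or on part of $V$. The resulting procedures are valid in our sense. Under Assumption~\ref{as_sd}, Theorem~\ref{th_fixed} shows that every polynomial-time method of this kind gives up, on some designs, the whole reduction of the length bound from $\ell$ to $2z$.

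The second way is to condition on the model only and to approximate $F_t$ by simulation. By Remark~\ref{rem_weak}, and under the same assumption, no such method can have all of the following properties on all designs: polynomial running time, uniform asymptotic conditional validity, and a length that approaches that of $C^*$ in probability.

\subsection{Data carving}

Suppose that we observe a fixed number $L$ of independent replicates from $N(\theta,LI_n)$, and that the Lasso is applied to the mean $V$ of the first $L_1<L$ of them. Let $Y$ be the mean of all replicates. As noted by \cite{kl2024}, $\omega=V-Y$ is independent of $Y$, with $\tau^2=(L-L_1)/L_1$. The vector $U$ is the mean of the held-out replicates, so the split interval is that of ordinary sample splitting.

The deviations of the replicates from their two subsample means are independent of $(U,V)$ and have a known Gaussian law. They can be simulated, and they act in the proofs as auxiliary randomness. Hence Theorem~\ref{th_fixed} also applies to procedures that see all replicates, and the gap is the factor $(1-L_1/L)^{-1/2}$. If 90\% of the data are used for selection, this factor is about $3.16$.

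\section{An example}
\label{sec_example}

Let $Q$ be a product of two distinct primes with $L$ binary digits each, and let $a$ be coprime to $Q$. The quadratic residuosity problem is to decide from $(Q,a)$ whether $a$ is a square modulo $Q$. Following \cite{goldwasser1984}, read $x$ as an integer with $4L$ binary digits and set
\[
F(1,x)=x^2\bmod Q,\qquad F(-1,x)=ax^2\bmod Q .
\]
Multiplication and division have circuits of logarithmic depth that can be constructed in polynomial time \citep{beame1986}. So $F$ can be written with formulas whose total length $k$ is polynomial in $L$.

The law of $x\bmod Q$ is within $O(2^{-L})$ of the uniform law on the units modulo $Q$. Up to this error, $D_1$ and $D_{-1}$ coincide if $a$ is a square, and they have disjoint supports otherwise. For large $L$, the map $F$ is thus close in the first case and far in the second. Consequently, Assumption~\ref{as_sd} holds unless quadratic residuosity has a randomized polynomial-time algorithm. If it has none, the instances in Theorem~\ref{th_fixed} can be taken among those that the appendix builds from pairs $(Q,a)$ with $a$ a square.

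\section{Discussion}
\label{sec_disc}

The bound of \cite{kl2024} does not depend on the selection event, and one might hope to improve it by inspecting that event. Under our assumptions, no polynomial-time inspection achieves this on all Lasso designs where a large improvement exists.

Our designs are artificial. They have more columns than rows, the columns are not standardized, and the selected models are typically saturated. The sequence of hard instances may depend on the procedure. The results say nothing about, for example, designs with independent Gaussian entries. They do show that a guarantee of near-optimal length needs assumptions on the design, and that polynomial bounds on its conditioning along typical models are not enough: in our construction, $\|X\|$, $1/\lambda$ and, with probability tending to one, $\|X_{\hat m}^{-1}\|$ are bounded by a power of $n$.

The argument depends on leaving the signs out of the conditioning event, and it gives no lower bound when they are included. We also do not know whether Assumption~\ref{as_sd} can be replaced by $\mathrm{NP}\not\subseteq\mathrm{BPP}$ when $\tau$ is fixed.

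\begin{appendices}

\section{Proof of Theorems~\ref{th_fixed} and~\ref{th_np}}

The proofs rest on two propositions. The first builds a Lasso problem whose selected model reports the signs of given functions. The second shows that valid intervals are long whenever the selected model locates $V_1$. We state both and derive the theorems. The propositions are proved in Sections~\ref{sec_lasso} and~\ref{sec_pin}, with the help of two lemmas from Section~\ref{sec_aux}. Given a mean $\theta$ with $\theta_1=0$, we write $\PP_t$ for $\PP_{\theta+te_1}$.

Call $f_1,\dots,f_J:\RR^p\to\RR$ a \emph{local family of size $N\ge2$} if $J,p\le N$ and if each $f_j$ is a sum of at most $N$ functions with the following properties: each depends on at most four coordinates, is bounded by $N$ in absolute value, is $N$-Lipschitz in each coordinate, and can be evaluated to any inverse-polynomial accuracy in polynomial time. Functions on $\RR^p$ are applied to longer vectors through the first $p$ coordinates.

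\begin{proposition}\label{prop_lasso}
From a local family of size $N$ one can compute, in time polynomial in $N$, a rational $n\times d$ matrix $X$ with $n\ge N$, a rational $\lambda>0$, and a rational $\theta\in\RR^n$ with $\theta_1=\dots=\theta_p=0$, with the following properties. The Lasso solution is always unique. There are distinct models $m(\sigma)$, $\sigma\in\{-1,1\}^J$, each of which contains $1$ and has $\eta_{m(\sigma)}=e_1$. Let $\cM$ be the set of these models, and let $\cB=\{v:\|v-\theta\|_\infty\le N\}$.
\begin{enumerate}
\item[(a)] If $v\in\cB$ and $\hat m(v)=m(\sigma)$, then $\sigma_jf_j(v)\ge-1/4$ for all $j$.
\item[(b)] There is a Borel set $\cG\subseteq\cB$ on which $\hat m(v)$ belongs to $\cM$ and can be computed in polynomial time from polynomially many digits of $v$. Every random vector with independent coordinates whose densities are bounded by $N$ falls in $\cB\setminus\cG$ with probability at most $1/N$.
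\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop_pin}
There are constants $M,\delta,c>0$, depending only on $\alpha$ and $\varepsilon$, with the following property. Consider an instance and a mean $\theta$ with $\theta_1=0$. Let $\cM'$ be a set of models that contain $1$ and have $\eta_m=e_1$, and let $\psi:\cM'\to\RR$ satisfy
\begin{equation}\label{eq_pin}
\PP_0(\hat m\in\cM')\ge1-\delta,\qquad
\sup_{|t|\le M\varsigma}\PP_t\big(\hat m\in\cM',\ |V_1-\psi(\hat m)|>\delta/\varsigma\big)\le\delta e^{-M^2\varsigma^2}.
\end{equation}
Let $C$ be an interval that depends on $(Y,\omega)$ and on independent randomness. Suppose that $\PP_t(t\in C\mid\hat m=m)\ge1-\alpha-\delta$ for $|t|\le M\varsigma$ and for all $m\in\cM'$ of positive probability. Then
\begin{equation}\label{eq_longer}
\PP_0\big(|C|>(1-\varepsilon/2)\ell\big)\ge2c
\qquad\text{and}\qquad
\EE_0\min\{|C|,\ell/c\}\ge(\kappa-\varepsilon/2)\ell .
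\end{equation}
\end{proposition}

The two theorems share the following reduction and the following way of extracting bits from $V$.

\paragraph{The reduction.}
Consider a decision problem that has no randomized polynomial-time algorithm, and call its two classes of inputs the first and the second kind. Suppose that each input is mapped in polynomial time, through Proposition~\ref{prop_lasso}, to an instance and a mean $\theta$. Suppose that $\PP_0(V\in\cG)\to1$ as the input length grows, and that \eqref{eq_pin} holds, for suitable $\cM'$ and $\psi$, for all sufficiently long inputs of the first kind. We claim that every valid polynomial-time procedure then satisfies \eqref{eq_long} for infinitely many inputs of the second kind.

Suppose not. Take a rational $\ell'$ between $(1-\varepsilon)\ell$ and $(1-\varepsilon/2)\ell$, and consider
\[
q_1=\PP_0(|C|>\ell'),\qquad q_2=\EE_0\min\{|C|/\ell,1/c\}.
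\]
For long inputs of the first kind, \eqref{eq_longer} gives $q_1\ge2c$ and $q_2\ge\kappa-\varepsilon/2$. For long inputs of the second kind, $q_1<c$ or $q_2<\kappa-\varepsilon$. The rounded Gaussian vectors $Y$ and $\omega$ can be simulated in polynomial time up to a total variation error $o(1)$, and by Proposition~\ref{prop_lasso}(b) so can $\hat m$ jointly with them. The numbers $q_1$ and $q_2$ are means of bounded variables, and the gaps are constant. A constant number of runs of the procedure therefore identifies the kind of input with probability at least $2/3$. The finitely many remaining inputs can be stored in a table. This is a contradiction, and the claim follows.

\paragraph{Digits and coins.}
Let $k$ be the input length; all limits are as $k\to\infty$. Below, $\tau$ is either fixed or a fixed negative power of $k$. Choose a rational $h\in[\delta/(2\varsigma),\delta/\varsigma]$. Partition $\RR$ into $2^r$ cells, namely two rays and $2^r-2$ intervals of length $h$, so that the bounded cells have probability at least $1-\delta/2$ under $N(0,1+\tau^2)$. This is possible with $2^r=O(\varsigma)$. Label the cells by a Gray code, that is, bijectively by words in $\{-1,1\}^r$ so that the words of adjacent cells differ in one place.

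Let $k_1$ be the number of coins needed, which will be polynomial in $k$. Take a polynomially bounded integer
\[
\nu\ge k\,(k_1+2^r+1/h)(1+1/\tau).
\]
Let $\zeta:\RR\to[-1,1]^r$ equal the word of the current cell, except within distance $1/\nu$ of a cell boundary, where it moves linearly from one word to the next. Let $\chi(u)$ be $\nu\sin(\pi\nu u)$ clipped to $[-1,1]$. The \emph{digits} of $v$ are $\zeta(v_1)$, and its \emph{coins} are $\chi(v_2),\dots,\chi(v_{k_1+1})$. All of these functions are $\pi\nu^2$-Lipschitz.

Let $Z\sim N(u,\tau^2)$ with $u$ arbitrary. Then $\zeta(Z)$ is the word of the cell containing $Z$, except with probability at most $2^r/(\nu\tau)$. The density of $Z$ has total variation $O(1/\tau)$. Comparing its Riemann sums with its integral shows that $Z$ modulo $2/\nu$ is within $O(1/(\nu\tau))$ of uniform. So $\chi(Z)$ is within $O(1/\nu+1/(\nu\tau))$ of a uniform sign in total variation. Therefore, uniformly in $y$ and up to a total variation error $O(1/k)$,
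\begin{equation}\label{eq_bits}
\begin{gathered}
\text{the digits of $y+\omega$ are the word of the cell containing $y_1+\omega_1$,}\\
\text{and its coins are independent uniform signs, independent of $\omega_1$.}
\end{gathered}
\end{equation}

We apply Proposition~\ref{prop_lasso} with $p=k_1+1$ and with a polynomially bounded $N\ge10\nu^2$ that is large enough for the family at hand. Put $\cB'=\{y:\|y-\theta\|_\infty\le N/2\}$. Since $n$ is polynomial in $N$ and $1/\tau\le N$, Gaussian tail bounds and part (b) give
\begin{equation}\label{eq_good}
\inf_{y\in\cB'}\PP(y+\omega\in\cG)\to1,\qquad \inf_{|t|\le M\varsigma}\PP_t(Y\in\cB')\to1 .
\end{equation}
In particular, $\PP_0(V\in\cG)\to1$. This is one hypothesis of the reduction, and it also gives statement (i) in both theorems.

\begin{proof}[Proof of Theorem~\ref{th_fixed}]
We use the following result of \citet[Section 4]{aik2006}. From formulas for a map $F$ one can construct in polynomial time a map $\hat F$ with additional random input bits, called a perfect randomized encoding, such that: every output bit of $\hat F$ depends on at most four input bits; the output of $\hat F$ determines that of $F$; and the law of the output of $\hat F$, over the additional bits, depends only on the output of $F$. By the last two properties, passing from $F$ to $\hat F$ leaves the distance between $D_1$ and $D_{-1}$ unchanged. From now on $D_1$ and $D_{-1}$ refer to $\hat F$, while $k$ remains the length of $F$.

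Here $r$ is a constant. Take $r$ copies of $\hat F$. In the $i$th copy, let $b$ be the digit $\zeta_i(v_1)$, and let the other inputs be a separate block of coins. Extend each output bit multilinearly to inputs in $[-1,1]$. The outputs of all copies form a local family $f_1,\dots,f_J$.

If $v\in\cG$ and all digits and coins of $v$ are $\pm1$, then $f_j(v)=\pm1$, and Proposition~\ref{prop_lasso}(a) forces $\hat m(v)=m(f_1(v),\dots,f_J(v))$. By \eqref{eq_bits} and \eqref{eq_good}, we obtain, uniformly in $y\in\cB'$ and up to $o(1)$ in total variation,
\begin{equation}\label{eq_commit}
\big(y_1+\omega_1,\ \hat m(y+\omega)\big)\ \sim\ \big(y_1+\omega_1,\ m(S_1,\dots,S_r)\big).
\end{equation}
Here, given $\omega_1$, the strings $S_i\sim D_{w_i}$ are independent, and $w$ is the word of the cell containing $y_1+\omega_1$.

Suppose first that $F$ is far. Then there is a test that recovers $w_i$ from $S_i$ with both error probabilities at most $1/k$. Applying it to every block assigns a cell to each model in $\cM$. Let $\cM'$ consist of the models whose cell is bounded, and let $\psi(m)$ be the midpoint of that cell. By \eqref{eq_good} and \eqref{eq_commit}, with $\PP_t$-probability $1-o(1)$, uniformly in $|t|\le M\varsigma$, the model $\hat m$ lies in $\cM$ and its cell contains $V_1$. Because $\varsigma$ is fixed, \eqref{eq_pin} holds for large $k$. The reduction now yields a sequence of close inputs, with $k\to\infty$, for which \eqref{eq_long} holds.

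It remains to prove (ii) along any such sequence. Write $p_m(y)=\PP(\hat m(y+\omega)=m)$ and $y=(y_1,y_{-1})$. For $m\in\cM$ of positive probability, the c.d.f.\ that defines $C^*$ is
\begin{equation}\label{eq_cdf}
F_t(u)=\frac{\int_{-\infty}^u\phi(x-t)\,p_m(x,Y_{-1})\,dx}{\int_{-\infty}^\infty\phi(x-t)\,p_m(x,Y_{-1})\,dx}.
\end{equation}
Let $(q_m)$ be the law of $m(S_1,\dots,S_r)$ when all $S_i$ are drawn independently from $D_1$. Since $F$ is close, \eqref{eq_commit} gives
\begin{equation}\label{eq_indep}
\sup_{y\in\cB'}\sum_m|p_m(y)-q_m|\to0 .
\end{equation}
Fix $t$, and for $q_m>0$ put
\[
\Delta(m,y_{-1})=\int\phi(x-t)\,\big|p_m(x,y_{-1})/q_m-1\big|\,dx .
\]
By \eqref{eq_indep}, $\sum_mq_m\Delta(m,y_{-1})\to0$ uniformly in $y\in\cB'$. Also by \eqref{eq_indep}, the $\PP_0$-law of $(\hat m,Y_{-1})$ is within $o(1)$ of the product of $q$ and the law of $Y_{-1}$. Markov's inequality shows that $\Delta(\hat m,Y_{-1})\to0$ in probability.

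The numerator in \eqref{eq_cdf} is within $\Delta$ of $\Phi(u-t)$, and the denominator is within $\Delta$ of one. Hence $F_t(Y_1)-\Phi(Y_1-t)\to0$ in probability for each fixed $t$. Both terms are monotone in $t$, and $Y_1\sim N(0,1)$, so the use of a finite grid shows that the convergence is uniform in $t$. As $\Phi$ is continuous and strictly increasing, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_np}]
The input is a 3-SAT formula of length $k$. We may regard it as a formula in $k$ variables with at most $k$ clauses, each involving distinct variables. Set $\tau=k^{-\lceil1/\gamma\rceil}$. Then $k\le\tau^{-\gamma}$ and $r=O(\log k)$.

Let $\Gamma(x)$ be the multilinear extension to $[-1,1]^k$ of the number of violated clauses. It is a sum of at most $k$ products, each of at most three factors $(1\pm x_i)/2$. Use $k_1=k+r$ coins, denoted by $x\in[-1,1]^k$ and $\tilde x\in[-1,1]^r$. The functions
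\[
f_j(v)=\zeta_j(v_1)\,\big(2\Gamma(x)-\tilde x_j\big),\qquad j=1,\dots,r,
\]
form a local family with $J=r$.

Suppose first that the formula is unsatisfiable. A multilinear function attains its minimum over the cube at a vertex, so $\Gamma\ge1$, and $2\Gamma(x)-\tilde x_j\ge1$ for all $v$. Let $v\in\cB$ and $\hat m(v)=m(\sigma)$. By Proposition~\ref{prop_lasso}(a), $\sigma_j=\zeta_j(v_1)$ whenever $|\zeta_j(v_1)|=1$. Because we use a Gray code, $v_1$ then lies within $1/\nu$ of the cell with word $\sigma$.

Let $\cM'$ consist of the models $m(\sigma)$ for which this cell is bounded, and let $\psi$ be its midpoint. On $\{V\in\cB,\hat m\in\cM'\}$ we have $|V_1-\psi(\hat m)|\le h\le\delta/\varsigma$. Since $N\ge10\nu^2$, we have $N/\varsigma\to\infty$. For large $k$ and $|t|\le M\varsigma$, it follows that
\[
\PP_t(V\notin\cB)\le2ne^{-N^2/16}\le\delta e^{-M^2\varsigma^2}.
\]
Moreover, $\PP_0(\hat m\in\cM')\ge1-\delta/2-o(1)$ by \eqref{eq_good}. So \eqref{eq_pin} holds for large $k$. The reduction yields a sequence of satisfiable formulas, with $k\to\infty$, for which \eqref{eq_long} holds.

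Now let the formula have a satisfying assignment $x^*$. We claim that, for large $k$,
\begin{equation}\label{eq_floor}
p_m(y)\ge4^{-k}\qquad\text{for all $m\in\cM$ and $y\in\cB'$},
\end{equation}
with $p_m$ as in the preceding proof. Fix $m=m(\sigma)$ and $y$. By \eqref{eq_bits}, some word $w$ has $\PP(\zeta(y_1+\omega_1)=w)\ge2^{-r-1}$. Consider the event that $y+\omega$ has digits $w$ and coins $x=x^*$ and $\tilde x_j=-w_j\sigma_j$. Its probability is at least $2^{-r-1}3^{-k-r}$, and on it $f_j(y+\omega)=\sigma_j$ for all $j$.

This event is a product of events for the individual coordinates. Conditional on it, the coordinates of $y+\omega$ are still independent, and each density is at most $2^{r+1}$ times the unconditional one. In particular, these densities are bounded by $2^{r+1}/\tau\le N$. By Proposition~\ref{prop_lasso}(b), the conditional probability of $y+\omega\notin\cG$ is at most $1/N+2^{r+2}ne^{-N^2/8}\le1/2$. On $\cG$, part (a) forces the model $m(\sigma)$. Thus $p_m(y)\ge2^{-r-2}3^{-k-r}$, which gives \eqref{eq_floor} because $r=O(\log k)$.

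With $\PP_0$-probability tending to one, $\hat m\in\cM$ and $\|Y-\theta\|_\infty\le N/4$. On this event, take $t=Y_1\pm k/2$, so that $|t|\le N/2-1$. By \eqref{eq_floor}, the denominator in \eqref{eq_cdf} is at least $4^{-k}/2$. Since $p_m\le1$, both $F_{Y_1+k/2}(Y_1)$ and $1-F_{Y_1-k/2}(Y_1)$ are at most $2\cdot4^ke^{-k^2/8}$. This is less than $\alpha/2$ for large $k$. Hence $|C^*|\le k\le\tau^{-\gamma}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_lasso}}
\label{sec_lasso}

Take $a_i$, $t_i$, $b_{ji}$ and $\rho$ from Lemma~\ref{le_ridge}. By adding indices $i$ with zero weights and relabeling, we may assume that $K\ge N$, and that $a_i=e_i$, $t_i=0$ and $b_{ji}=0$ for $i\le p$. Put $H=2\max_j\sum_i|b_{ji}|$, and let $B$ be the $J\times K$ matrix with entries $b_{ji}/H$. Because each $\sum_ib_{ji}$ is odd,
\begin{equation}\label{eq_margin}
1/H\le|(Bs)_j|\le1/2\qquad\text{for all $s\in\{-1,1\}^K$ and all $j$.}
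\end{equation}

\paragraph{The design.}
Let $n=K+J$ and $d=K+2J$, and set
\[
\rho_0=\min\Big\{\rho,\frac1{2KN^2}\Big\},\qquad \xi=\frac{\rho_0}{2(J+1)N}.
\]
Define an invertible lower triangular $n\times n$ matrix $W$ and the mean $\theta$ by
\[
(Wv)_i=\begin{cases}v_i,& i\le p,\\ a_i'v+\xi v_i,& p<i\le K,\\ \xi v_i,& i>K,\end{cases}
\qquad
\theta_i=\begin{cases}0,& i\le p,\\ -t_i/\xi,& p<i\le K,\\ 2N,& i>K.\end{cases}
\]
For $v\in\cB$, the vector $g=Wv$ satisfies
\begin{equation}\label{eq_g}
|g_i-(a_i'v-t_i)|\le\xi N\quad(i\le K),\qquad \xi N\le g_{K+j}\le3\xi N\quad(j\le J).
\end{equation}
Let
\[
A^0=\begin{pmatrix}I_K&B'&-B'\\0&I_J&I_J\end{pmatrix}.
\]
Obtain $A$ from $A^0$ by adding $T^{-il}$ to the entry $(i,l)$ for all $i,l\ge2$. Here $T>1$ is an integer with $T\equiv1\pmod H$, whose size is fixed below. The only purpose of this perturbation, which is in the spirit of \cite{edelsbrunner1990}, is to make the Lasso solution unique. The design is $X=W^{-1}A$.

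The model $m(\sigma)$ consists of the first $K$ columns and, for each $j$, of column $K+j$ if $\sigma_j=1$ and column $K+J+j$ if $\sigma_j=-1$. We list its last $J$ columns in the order of $j$. The other column of the $j$th pair is called the $j$th omitted column.

\paragraph{Uniqueness.}
Write $v-X\beta=\lambda W'u$. The Karush--Kuhn--Tucker conditions then say that $\beta$ is a Lasso solution if and only if, for some $u$,
\begin{equation}\label{eq_kkt}
A\beta=g-\lambda WW'u,\qquad A'u\in\partial\|\beta\|_1 .
\end{equation}
The fit $X\beta$ is unique by strict convexity, and hence so is $u$. All solutions are supported on $E=\{l:|A_l'u|=1\}$. As in \cite{tibshirani2013}, it suffices to show that the columns $A_l$, $l\in E$, are linearly independent.

The first row of $A$ is $e_1'$. A minimal linear dependence among these columns therefore avoids column $1$, and it involves at most $n$ columns, because the other columns lie in a space of dimension $n-1$. The same dependence holds among the signs $A_l'u$. Extend these columns to $n$ columns with indices $l\ge2$, and replace their first row, which is zero, by the signs $A_l'u$, using arbitrary signs for the added columns. The resulting $n\times n$ matrix is singular.

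Now replace $1/T$ in this matrix by an indeterminate, and give the row of signs the index $0$. In the expansion of the determinant, a bijection $i\mapsto l(i)$ from rows to columns contributes a polynomial of degree $\sum_ii\,l(i)$ with leading coefficient $\pm1$. By the rearrangement inequality, only the increasing bijection attains the largest degree. So $H^n$ times the determinant is an integer polynomial with leading coefficient $\pm H^n$. If $1/T$ were a root, then $T$ would divide $H^n$, which is impossible. This contradiction proves uniqueness.

\paragraph{The selected model.}
Let $m=m(\sigma)$. Then
\[
A^0_m=\begin{pmatrix}I_K&B'\operatorname{diag}(\sigma)\\0&I_J\end{pmatrix},
\]
and its inverse has entries bounded by one. For $T\ge2n^2$, the matrix $A_m$ is therefore invertible, and $\|A_m^{-1}-(A_m^0)^{-1}\|\le2n^3/T$. The first rows of $A_m$ and of $W$ are $e_1'$. Hence
\[
\eta_m'=e_1'X_m^{-1}=e_1'A_m^{-1}W=e_1'.
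\]

For a sign vector $(s,\tilde s)\in\{-1,1\}^K\times\{-1,1\}^J$, put
\[
u=(A_m')^{-1}(s,\tilde s),\qquad \bar\beta=A_m^{-1}(g-\lambda WW'u),
\]
and let $o_j$ be the inner product of $u$ with the $j$th omitted column of $A$. By \eqref{eq_kkt}, the Lasso selects $m$ with signs $(s,\tilde s)$ if and only if $\bar\beta$ has these signs and $|o_j|\le1$ for all $j$.

If $A$ is replaced by $A^0$ and $\lambda$ by zero, then $u_i=s_i$ for $i\le K$ and $u_{K+j}=\tilde s_j-\sigma_j(Bs)_j$. In that case
\[
\bar\beta_i=g_i-\sum_j\sigma_jB_{ji}\,g_{K+j},\qquad \bar\beta_{K+j}=g_{K+j},\qquad o_j=\tilde s_j-2\sigma_j(Bs)_j .
\]
The norms of $W$ and of $g$, for $v\in\cB$, are polynomially bounded, as are $H$ and $1/\xi$. We can thus choose $T$ and $1/\lambda$ polynomially large so that the actual values differ from the displayed ones by at most $\min\{1/H,\xi N/2\}$, uniformly in $v\in\cB$, $\sigma$, $s$ and $\tilde s$. By \eqref{eq_g} and $|B_{ji}|\le1/2$, we then have
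\begin{equation}\label{eq_three}
\begin{gathered}
|\bar\beta_i-(a_i'v-t_i)|\le\tfrac32(J+1)\xi N<\rho_0\quad(i\le K),\\
\bar\beta_{K+j}>0,\qquad |o_j-\tilde s_j+2\sigma_j(Bs)_j|\le1/H\quad(j\le J).
\end{gathered}
\end{equation}
All entries of $X$, $\lambda$ and $\theta$ have polynomial bit length and are computable in polynomial time.

To prove (a), let $v\in\cB$, and suppose that the Lasso selects $m(\sigma)$ with signs $(s,\tilde s)$. By \eqref{eq_three}, all $\tilde s_j$ equal one, and $s_i(a_i'v-t_i)\ge-\rho$ for all $i$. From $o_j\le1$ we get $\sigma_j(Bs)_j\ge-1/(2H)$, and so $\sigma_j(Bs)_j>0$ by \eqref{eq_margin}. Lemma~\ref{le_ridge} now gives $\sigma_jf_j(v)\ge-1/4$.

To prove (b), let $\cG$ be the set of $v\in\cB$ with $|a_i'v-t_i|\ge\rho_0$ for all $i\le K$. For $v\in\cG$, take
\[
s_i=\operatorname{sign}(a_i'v-t_i),\qquad \tilde s_j=1,\qquad \sigma_j=\operatorname{sign}(Bs)_j .
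\]
These signs can be computed from polynomially many digits of $v$. By \eqref{eq_margin} and \eqref{eq_three}, $\bar\beta$ has signs $(s,\tilde s)$, and $-1/H\le o_j\le1-1/H$. Hence $\hat m(v)=m(\sigma)$. Finally, let $Z$ have independent coordinates with densities bounded by $N$. Each $a_i$ is a non-zero integer vector, so $a_i'Z$ has a density bounded by $N$. Therefore $\PP(Z\in\cB\setminus\cG)\le2KN\rho_0\le1/N$. \qed

\subsection{Proof of Proposition~\ref{prop_pin}}
\label{sec_pin}

Take $M$, $\alpha'$ and $c$ from Lemma~\ref{le_normal}. The pair $(Y,\omega)$ is a linear function of $(U,V)$. Let $\tilde\PP_t$ be the law under which $U$ and $V$ are independent, $U$ is distributed as under $\PP_t$, and $V$ is distributed as under $\PP_0$. In this family only the law of $U_1\sim N(t,\varsigma^2)$ depends on $t$, and $\tilde\PP_0=\PP_0$. We show that, for small $\delta$,
\begin{equation}\label{eq_transfer}
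\tilde\PP_t(t\notin C)\le\alpha'\qquad\text{for }|t|\le M\varsigma .
\end{equation}
Then Lemma~\ref{le_normal}, applied to $U_1/\varsigma$ and $C/\varsigma$, gives \eqref{eq_longer}.

Fix $t$ with $|t|\le M\varsigma$. We have $d\PP_t/d\tilde\PP_t=\Lambda(V_1)$, where
\[
\Lambda(v)=\exp\Big(\frac{tv-t^2/2}{1+\tau^2}\Big).
\]
Let $G=\{\hat m\in\cM',\ |V_1-\psi(\hat m)|\le\delta/\varsigma\}$. On $G$, the ratio $\Lambda(V_1)/\Lambda(\psi(\hat m))$ lies between $e^{-M\delta}$ and $e^{M\delta}$. The likelihood ratio is thus nearly a function of the selected model, and conditional coverage is preserved under reweighting by such functions.

To make this precise, put $R=\delta^{-1/2}e^{M^2\varsigma^2}$. Set $w(m)=1/\Lambda(\psi(m))$ if $m\in\cM'$ and this value is at most $R$, and set $w(m)=0$ otherwise. Since $\EE_t[1/\Lambda(V_1)]=1$, assumption \eqref{eq_pin} gives
\[
\EE_t\,w(\hat m)\le e^{M\delta}+R\,\PP_t(\{\hat m\in\cM'\}\setminus G)\le e^{M\delta}+\sqrt\delta .
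\]
By conditional coverage,
\[
\tilde\PP_t\big(t\notin C,\ G,\ w(\hat m)>0\big)\le e^{M\delta}\,\EE_t\big[w(\hat m)1\{t\notin C\}\big]\le e^{M\delta}(\alpha+\delta)\big(e^{M\delta}+\sqrt\delta\big).
\]
The remaining events depend on $V$ only, so they have the same probability under $\tilde\PP_t$ as under $\PP_0$. By \eqref{eq_pin}, $\PP_0(G^c)\le2\delta$. Since $\EE_0[1/\Lambda(V_1)]=e^{t^2/(1+\tau^2)}\le e^{M^2\varsigma^2}$, Markov's inequality gives
\[
\PP_0\big(G,\ w(\hat m)=0\big)\le\PP_0\big(1/\Lambda(V_1)>Re^{-M\delta}\big)\le e^{M\delta}\sqrt\delta .
\]
The sum of the three bounds does not depend on $t$ or on the instance, and it tends to $\alpha$ as $\delta\to0$. As $\alpha'>\alpha$, this proves \eqref{eq_transfer}. \qed

\subsection{Auxiliary results}
\label{sec_aux}

\begin{lemma}\label{le_ridge}
From a local family of size $N$ one can compute in polynomial time non-zero vectors $a_i\in\mathbb Z^p$, rationals $t_i$ and integers $b_{ji}$ ($i\le K$, $j\le J$), and positive integers $Q$ and $1/\rho$, all of polynomial magnitude, with the following properties. Each sum $\sum_ib_{ji}$ is odd. If $v\in[-N,N]^p$ and if $s\in\{-1,1\}^K$ satisfies $s_i(a_i'v-t_i)\ge-\rho$ for all $i$, then
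\[
\Big|f_j(v)-Q^{-1}\sum_ib_{ji}s_i\Big|\le\frac14\qquad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Restrict each summand of $f_j$ to $[-N,N]^4$, and extend it by reflection to a function with period $4N$ in each variable. This preserves its bound and its Lipschitz constants. The Fej\'er kernel of order $D$ for this period has first absolute moment $O(N\log D/D)$. Convolving each summand with this kernel in each variable therefore changes $f_j$ by $O(N^3\log D/D)$. This is at most $1/16$ for some $D=O(N^4)$.

The result is a constant plus at most $N(2D)^4$ terms $h(a'v)$. Here $a$ is a non-zero integer vector with $\|a\|_1\le4D$, and
\[
h(x)=c_1\cos\frac{\pi x}{2N}+c_2\sin\frac{\pi x}{2N},\qquad |c_1|,|c_2|\le2N .
\]
In particular, $h$ is $2\pi$-Lipschitz. For each such term, let $x_0<x_1<\dots$ be the points of $\rho\mathbb Z\cap[-5DN,5DN]$. Introduce the pairs $(a,x_l)$, $l\ge1$, with corresponding signs $s_l$, and replace $h(a'v)$ by
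\[
h(x_0)+\sum_{l\ge1}\big(h(x_l)-h(x_{l-1})\big)\frac{1+s_l}2 .
\]
If $s_l=1$ exactly for those $l$ with $x_l\le a'v$, the sum telescopes, and the error is at most $2\pi\rho$. The hypothesis on $s$ allows at most three signs to deviate from this pattern, so the error is at most $8\pi\rho$. Choose $1/\rho$ polynomially large, so that these errors add up to at most $1/16$.

Represent all constant terms by the single pair $(e_1,-2N)$, whose sign is forced to be $+1$. The coefficients $c_1$ and $c_2$ are integrals of Lipschitz functions in at most four variables. Riemann sums give them, and hence the weights of all signs, to any inverse-polynomial accuracy in polynomial time. Round every weight to an even multiple of $1/Q$, and add $1/Q$ to the weight of the constant. For a polynomially large $Q$, the numerical and rounding errors add up to at most $1/8$, and the numerators $b_{ji}$ have odd sums.
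\end{proof}

The last lemma collects two classical arguments for a normal mean; the second is due to \cite{pratt1961}.

\begin{lemma}\label{le_normal}
There are $M,c>0$ and $\alpha'\in(\alpha,1)$, depending only on $\alpha$ and $\varepsilon$, with the following property. Let $Z\sim N(t,1)$ under $P_t$. Let $C$ be an interval that depends on $Z$ and on independent randomness, with $P_t(t\in C)\ge1-\alpha'$ for $|t|\le M$. Then
\[
P_0\big(|C|>2z(1-\varepsilon/2)\big)\ge2c\qquad\text{and}\qquad E_0\min\{|C|,2z/c\}\ge2z(\kappa-\varepsilon/2).
\]
\end{lemma}

\begin{proof}
Put $L=2z(1-\varepsilon/2)$ and $L'=2z(1-\varepsilon/4)$, and let $\gamma_0=2\Phi(-L'/2)-\alpha>0$. Take an integer $k\ge3/\gamma_0$ and the points $t_j=jL'$, $j=0,\dots,k$. We require that $M\ge kL'$ and $\alpha'\le\alpha+\gamma_0/3$. An interval of length at most $L$ contains at most one of the $t_j$. Therefore
\[
\sum_{j=0}^kP_{t_j}\big(t_j\in C,\ |C|\le L\big)\le\int\max_j\phi(x-t_j)\,dx=1+k(1-\alpha-\gamma_0).
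\]
Comparing this with the coverage requirement shows that $P_{t_j}(|C|>L)\ge\gamma_0/3$ for some $j$. By the Cauchy--Schwarz inequality, $P_0(|C|>L)\ge(\gamma_0/3)^2e^{-M^2}$.

Next, the Neyman--Pearson lemma gives $P_0(t\in C)\ge\Phi(\Phi^{-1}(1-\alpha')-|t|)$ for $|t|\le M$. By Fubini's theorem,
\[
E_0\min\{|C|,2M\}\ge\int_{-M}^MP_0(t\in C)\,dt\ge2\int_0^M\Phi\big(\Phi^{-1}(1-\alpha')-t\big)\,dt .
\]
As $M\to\infty$ and $\alpha'\downarrow\alpha$, the right-hand side tends to $2((1-\alpha)z_1+\phi(z_1))=2z\kappa$. Choose $M$ and $\alpha'$ so that it is at least $2z(\kappa-\varepsilon/2)$. Both claims then hold with $c=\min\{z/M,\ (\gamma_0/3)^2e^{-M^2}/2\}$.
\end{proof}

\end{appendices}

\begin{thebibliography}{}

\bibitem[Applebaum et~al., 2006]{aik2006}
Applebaum, B., Ishai, Y., and Kushilevitz, E. (2006).
Cryptography in $\mathrm{NC}^0$.
{\em SIAM Journal on Computing}, 36:845--888.

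\bibitem[Barron, 1993]{barron1993}
Barron, A.~R. (1993).
Universal approximation bounds for superpositions of a sigmoidal function.
{\em IEEE Transactions on Information Theory}, 39:930--945.

\bibitem[Beame et~al., 1986]{beame1986}
Beame, P.~W., Cook, S.~A., and Hoover, H.~J. (1986).
Log depth circuits for division and related problems.
{\em SIAM Journal on Computing}, 15:994--1003.

\bibitem[Duy and Takeuchi, 2021]{duy2021}
Duy, V.~N.~L. and Takeuchi, I. (2021).
Parametric programming approach for more powerful and general Lasso selective inference.
In {\em Proceedings of AISTATS}. arXiv:2004.09749.

\bibitem[Dvir et~al., 2011]{dvir2011}
Dvir, Z., Gutfreund, D., Rothblum, G.~N., and Vadhan, S. (2011).
On approximating the entropy of polynomial mappings.
In {\em Innovations in Computer Science}.

\bibitem[Edelsbrunner and M\"ucke, 1990]{edelsbrunner1990}
Edelsbrunner, H. and M\"ucke, E.~P. (1990).
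Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms.
{\em ACM Transactions on Graphics}, 9:66--104.

\bibitem[Fithian et~al., 2017]{fithian2017}
Fithian, W., Sun, D.~L., and Taylor, J. (2017).
Optimal inference after model selection.
arXiv:1410.2597.

\bibitem[Goldwasser and Micali, 1984]{goldwasser1984}
Goldwasser, S. and Micali, S. (1984).
Probabilistic encryption.
{\em Journal of Computer and System Sciences}, 28:270--299.

\bibitem[Hardt and Ullman, 2014]{hardt2014}
Hardt, M. and Ullman, J. (2014).
Preventing false discovery in interactive data analysis is hard.
In {\em Proceedings of FOCS}.

\bibitem[He and Liu, 2026]{he2026}
He, J. and Liu, S. (2026).
Pseudo-marginal sampling for selective inference.
arXiv:2611.13492.

\bibitem[Hoff and Tokdar, 2025]{hoff2025}
Hoff, P. and Tokdar, S. (2025).
Selective and marginal selective inference for exceptional groups.
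arXiv:2509.13538.

\bibitem[Itoh et~al., 1997]{itoh1997}
Itoh, T., Ohta, Y., and Shizuya, H. (1997).
A language-dependent cryptographic primitive.
{\em Journal of Cryptology}, 10:37--49.

\bibitem[Kivaranovic and Leeb, 2021]{kl2021}
Kivaranovic, D. and Leeb, H. (2021).
On the length of post-model-selection confidence intervals conditional on polyhedral constraints.
{\em Journal of the American Statistical Association}, 116:845--857.

\bibitem[Kivaranovic and Leeb, 2024]{kl2024}
Kivaranovic, D. and Leeb, H. (2024).
A (tight) upper bound for the length of confidence intervals with conditional coverage.
{\em Electronic Journal of Statistics}, 18. arXiv:2007.12448.

\bibitem[Lee et~al., 2016]{lee2016}
Lee, J.~D., Sun, D.~L., Sun, Y., and Taylor, J.~E. (2016).
Exact post-selection inference, with application to the lasso.
{\em Annals of Statistics}, 44:907--927.

\bibitem[Liu et~al., 2022]{liu2022}
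Liu, S., Markovic-Voronov, J., and Taylor, J. (2022).
Black-box selective inference via bootstrapping.
arXiv:2203.14504.

\bibitem[Mairal and Yu, 2012]{mairal2012}
Mairal, J. and Yu, B. (2012).
Complexity analysis of the Lasso regularization path.
In {\em Proceedings of ICML}.

\bibitem[Ota, 2026]{ota2026}
Ota, H. (2026).
Poisson geometry of selective inference in proportional dimensions.
arXiv:2612.41785.

\bibitem[Panigrahi et~al., 2024]{panigrahi2024}
Panigrahi, S., Fry, K., and Taylor, J. (2024).
Exact selective inference with randomization.
{\em Biometrika}, 111. arXiv:2212.12940.

\bibitem[Pratt, 1961]{pratt1961}
Pratt, J.~W. (1961).
Length of confidence intervals.
{\em Journal of the American Statistical Association}, 56:549--567.

\bibitem[Rasines and Young, 2023]{rasines2023}
Rasines, D.~G. and Young, G.~A. (2023).
Splitting strategies for post-selection inference.
{\em Biometrika}, 110:597--614.

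\bibitem[Sahai and Vadhan, 2003]{sahai2003}
Sahai, A. and Vadhan, S. (2003).
A complete problem for statistical zero knowledge.
{\em Journal of the ACM}, 50:196--249.

\bibitem[Sharma, 2026]{sharma2026}
Sharma, D. (2026).
Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms.
arXiv:2611.41887.

\bibitem[Steinke and Ullman, 2015]{steinke2015}
Steinke, T. and Ullman, J. (2015).
Interactive fingerprinting codes and the hardness of preventing false discovery.
In {\em Proceedings of COLT}.

\bibitem[Tian and Taylor, 2018]{tian2018}
Tian, X. and Taylor, J. (2018).
Selective inference with a randomized response.
{\em Annals of Statistics}, 46:679--710.

\bibitem[Tibshirani, 2013]{tibshirani2013}
Tibshirani, R.~J. (2013).
The lasso problem and uniqueness.
{\em Electronic Journal of Statistics}, 7:1456--1490.

\end{thebibliography}

\end{document}
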